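# A Short Proof of Bomze's Escape Theorem for Quadratic Forms over a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a local maximizer of a quadratic form over the standard simplex be given, together with a face, disjoint from its support, on which the form is convex. Bomze showed that global optimality can then be decided by smaller problems of the same type, and that any better point of one of these yields an explicit improvement. We prove this theorem from the first-order conditions alone, without copositivity or block pivoting. The proof needs only a Karush–Kuhn–Tucker point, and convexity only along the edges of the face. Among conditions on the corresponding block of the matrix alone, the latter is the weakest possible. The clique version of the theorem receives a combinatorial proof.

**Key words:** Standard quadratic optimization, global optimality, escape step, minimal support, maximum clique.

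## 1. Introduction

Given a real symmetric $n\times n$ matrix $A=[a_{pq}]$, we study the problem

$$f(x)=x'Ax\to\max!\quad\text{subject to } x\in\Delta^n, \tag{1.1}$$

over the simplex $\Delta^n=\{x\in\mathbb R^n_+: e'x=1\}$. The notation follows [4]. Thus a prime marks the transpose, $e$ is the all-ones vector, $e_p$ is the $p$-th standard basis vector, and $\mathcal V=\{1,\dots,n\}$. The *support* of $x\in\Delta^n$ is the set $\{p\in\mathcal V:x_p>0\}$, and $A_T$ is the principal submatrix of $A$ indexed by $T\subseteq\mathcal V$.

The main result of Bomze's paper [4], its Theorem 7, concerns a local solution $x$ of (1.1) whose support $S$ has $k$ elements. One selects a *pivot block* $T\subseteq\mathcal V\setminus S$ of size $m\ge1$ such that $PA_TP$ is positive semidefinite, where $P=I-\frac1m ee'$. The theorem then reduces global optimality of $x$ to $km$ problems of type (1.1) in $n-m$ variables, and it specifies an escape step if the test fails.

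The only earlier proof we know of is the original one, which fills Sections 2 and 3 of [4]. It starts from a copositivity criterion for global optimality [3] and applies a block pivoting theorem [2]. It then merges the resulting polyhedral cones, maps them onto the orthant by inverting a rank-two update of the identity, and computes the transformed matrices.

We replace all of these steps by a direct argument. The auxiliary problems are the restrictions of (1.1) to certain faces of $\Delta^n$, and if $x$ is not optimal, a global solution of smallest support lies on one of these faces. The ingredients are classical:

- Shifting mass between two co-ordinates of an optimal point of smallest support is the device of Motzkin and Straus [6]. Its form for general matrices underlies the convexity graph of Scozzari and Tardella [7].
- Comparing two equilibria with nested supports is the argument known in evolutionary game theory from Bishop and Cannings [1]. A related reduction to principal submatrices appears in Dickinson's certificate for copositivity [5].

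Our contribution is the observation that these two ideas suffice for Bomze's theorem, and under weaker hypotheses. No result from the cited papers is used in the proofs.

Sections 2 and 3 contain the complete proof. The other two sections are supplements: Section 4 shows that the weakened hypothesis on $A_T$ is sharp, and Section 5 treats maximum cliques.

## 2. Shifting Mass at a Local Solution

For $p,q\in\mathcal V$ write

$$d_{pq}=(e_p-e_q)'A(e_p-e_q)=a_{pp}+a_{qq}-2a_{pq}.$$

If $y\in\Delta^n$ and $0\le t\le y_q$, then $y+t(e_p-e_q)\in\Delta^n$, and

$$f\big(y+t(e_p-e_q)\big)=f(y)+2t\,[(Ay)_p-(Ay)_q]+t^2d_{pq}. \tag{2.1}$$

This identity gives the familiar first-order conditions.

LEMMA 1. *If $y$ is a local solution of (1.1), then $(Ay)_p\le f(y)$ for all $p\in\mathcal V$, with equality whenever $y_p>0$.*

*Proof.* Let $y_q>0$. For small $t>0$ the left side of (2.1) is at most $f(y)$, so $(Ay)_p\le(Ay)_q$ for every $p$. Hence each $(Ay)_q$ with $y_q>0$ equals the largest entry of $Ay$, and so does their weighted mean $f(y)=\sum_q y_q(Ay)_q$. □

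## 3. From Faces of the Simplex to Global Improvement

Let $T\subset\mathcal V$ have $m$ elements, and let $i\notin T$ and $s\in T$. As in [4], the matrix $A^{(T)}_{i\leftarrow s}$ is the principal submatrix of $A$ on the indices $\{s\}\cup(\mathcal V\setminus(T\cup\{i\}))$, with $s$ renamed $i$. Its rows and columns, like the co-ordinates of $u\in\Delta^{n-m}$ below, are therefore indexed by $\mathcal V\setminus T$.

THEOREM 2. *Let $x\in\Delta^n$ have support $S$, and let $T\subseteq\mathcal V\setminus S$ have $m\ge1$ elements. Assume that*

$$(Ax)_p\le f(x)\ \text{ for all } p\in\mathcal V,\qquad d_{pq}\ge0\ \text{ for all } p,q\in T. \tag{3.1}$$

*(a) The point $x$ solves (1.1) globally if and only if, for every $i\in S$ and $s\in T$, the problem*

$$u'A^{(T)}_{i\leftarrow s}u\to\max!\quad\text{subject to } u\in\Delta^{n-m} \tag{3.2}$$

*has optimal value at most $f(x)$.*

*(b) Suppose that $u'A^{(T)}_{i\leftarrow s}u>f(x)$ for some $i\in S$, $s\in T$ and $u\in\Delta^{n-m}$. Let $j\in T$ maximize*

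$$h(q)=\sum_{p\notin T\cup\{i\}}a_{qp}u_p+\tfrac12a_{qq}u_i$$

*over $q\in T$. Then*

$$\tilde x=u_ie_j+\sum_{p\notin T\cup\{i\}}u_pe_p$$

*belongs to $\Delta^n$ and satisfies $f(\tilde x)>f(x)$.*

This contains Theorem 7 of [4] in full. Indeed, a local solution satisfies the first condition in (3.1) by Lemma 1. Positive semidefiniteness of $PA_TP$ implies the second, because $P$ fixes the vectors $e_p-e_q$ for $p,q\in T$. The choice of $j$ is rule (3.8) of [4], and $\tilde x$ is the improving point constructed there.

*Proof.* For $i\in S$ and $u\in\Delta^{n-m}$ put $w=\sum_{p\notin T\cup\{i\}}u_pe_p$. By definition, $u'A^{(T)}_{i\leftarrow s}u=f(w+u_ie_s)$. As $u$ runs through $\Delta^{n-m}$, the point $w+u_ie_s$ runs through the face

$$F_{i,s}=\{y\in\Delta^n:\ y_i=0\text{ and }y_q=0\text{ for all }q\in T\setminus\{s\}\}.$$

So (3.2) is the problem of maximizing $f$ over $F_{i,s}$, which proves necessity in (a).

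For sufficiency, suppose that $f\le f(x)$ on all these faces. Global solutions exist by compactness; let $y$ be one with smallest support. Assume that this support contains two different indices $p,q\in T$. Then the linear term in (2.1) vanishes by Lemma 1, and since $d_{pq}\ge0$, taking $t=y_q$ gives a global solution with smaller support, a contradiction. Hence $y$ vanishes on $T\setminus\{s\}$ for some $s\in T$.

If $y_i=0$ for some $i\in S$, then $y\in F_{i,s}$, so $f(y)\le f(x)$. Otherwise Lemma 1 gives $(Ay)_i=f(y)$ for all $i\in S$, and (3.1) yields

$$f(y)=x'Ay=y'Ax\le f(x).$$

In both cases $x$ is a global solution.

For (b), note that $\tilde x=w+u_ie_j\in\Delta^n$ and that $f(w+u_ie_q)=f(w)+2u_ih(q)$ for all $q\in T$. Since $u_i\ge0$ and $h(j)\ge h(s)$, we obtain $f(\tilde x)\ge f(w+u_ie_s)>f(x)$. □

## 4. Which Blocks May Serve as Pivots

The requirement $d_{pq}\ge0$ on $T$ is strictly weaker than semidefiniteness of $PA_TP$. For example,

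$$A_T=\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix}$$

has $d_{12}=d_{23}=0$ and $d_{13}=2$, whereas $v=[1,-2,1]'$ satisfies $Pv=v$ and $v'A_Tv=-2$.

The requirement says that $T$ is independent in the graph joining $p$ and $q$ whenever $d_{pq}<0$, which is the convexity graph [7] of $-A$. If $S\neq\mathcal V$, one greedy pass through $\mathcal V\setminus S$ therefore finds an inclusion-maximal admissible block in $O(n^2)$ operations. The auxiliary optimization used to find a block in [4, Section 4] can thus be dispensed with.

No condition on $A_T$ alone admits further blocks:

THEOREM 3. *Let $B=[b_{pq}]_{p,q\in T}$ be symmetric of order $m$, with $b_{pp}+b_{qq}<2b_{pq}$ for some $p,q\in T$. Then there are a symmetric matrix $A$ of order $m+2$ with $A_T=B$ and a strict local solution $x$ of (1.1), with support disjoint from $T$, such that $x$ is not a global solution although all problems (3.2) have optimal value at most $f(x)$.*

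*Proof.* Fix such a pair $p,q$. The expression

$$(\gamma-b_{pp})(\gamma-b_{qq})-(\gamma-b_{pq})^2$$

is affine in $\gamma$ with positive slope $2b_{pq}-b_{pp}-b_{qq}$. Choose $\gamma>\max_{s\in T}b_{ss}$ so large that it is positive, and put $c_s=\sqrt{\gamma-b_{ss}}$ for $s\in T$. Then $c_pc_q>\gamma-b_{pq}$. Adjoin two indices $i,r$ to $T$, and extend $B$ symmetrically by

$$a_{ii}=\gamma,\qquad a_{ir}=a_{rr}=a_{is}=\gamma-1,\qquad a_{rs}=\gamma+c_s\qquad(s\in T).$$

Take $x=e_i$, so that $f(x)=\gamma$. For $z\in\Delta^{m+2}$ with $z_i=0$ we have

$$f\big((1-\varepsilon)x+\varepsilon z\big)=\gamma-2\varepsilon(1-\varepsilon)+\varepsilon^2[f(z)-\gamma].$$

As $f$ is bounded on the simplex, $x$ is a strict local solution. The face $F_{i,s}$ is the edge joining $e_r$ and $e_s$, on which $f(y)=\gamma-(y_r-c_sy_s)^2\le\gamma$. However, the non-negative vector $v=c_qe_p+c_pe_q+2c_pc_qe_r$ satisfies

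$$v'(A-\gamma ee')v=2c_pc_q\,[c_pc_q-(\gamma-b_{pq})]>0,$$

so that $f(v/e'v)>\gamma$. □

## 5. Application: A Combinatorial Proof for Maximum Cliques

Bomze specializes his theorem to cliques in [4, Theorem 9], and remarks that a combinatorial proof does not appear to be immediate. The argument of Section 3 translates into one.

Let $\mathcal G$ be a graph on $\mathcal V$. For $i\notin T$ and $s\in T$, let $\mathcal G^{(T)}_{i\leftarrow s}$ be the subgraph induced on $\{s\}\cup(\mathcal V\setminus(T\cup\{i\}))$, again with $s$ renamed $i$.

THEOREM 4. *Let $S$ be a maximal clique of $\mathcal G$ with $k$ nodes, and let $T\subseteq\mathcal V\setminus S$ be a non-empty independent set.*

*(a) The clique $S$ is maximum if and only if none of the graphs $\mathcal G^{(T)}_{i\leftarrow s}$, $i\in S$, $s\in T$, has a clique with more than $k$ nodes.*

*(b) Let $U$ be a clique of one of these graphs with more than $k$ nodes, and let $j$ be a node of $T$ with the most neighbours in $U\setminus\{i\}$. Then a clique of $\mathcal G$ larger than $S$ is given by $U$ if $i\notin U$, and by $(U\setminus\{i\})\cup\{j\}$ if $i\in U$.*

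*Proof.* A clique of $\mathcal G$ with more than $k$ nodes misses some $i\in S$, because $S$ is maximal. It meets $T$ in at most one node, because $T$ is independent. Up to renaming, it is therefore a clique of some $\mathcal G^{(T)}_{i\leftarrow s}$. Conversely, each of these graphs is a copy of a subgraph of $\mathcal G$. This proves (a).

In (b), the set $U\setminus\{i\}$ is a clique of $\mathcal G$, which settles the case $i\notin U$. If $i\in U$, then $s$ is adjacent in $\mathcal G$ to every node of $U\setminus\{i\}$. By its choice, so is $j$. □
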